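# Covariance Matrix Estimation from Correlated Heavy-Tailed Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the correlated sample covariance matrix $XBX^H/m$, where $X$ has $m$ i.i.d. centered columns with covariance $\Sigma$ and $B$ is an arbitrary correlation pattern. Zhang, Cui and Liu bounded its error for sub-Gaussian columns in terms of the dimension. Assuming only that the one-dimensional marginals have bounded kurtosis, we prove
$$\mathbb E\|XBX^H-\operatorname{tr}(B)\Sigma\|\le C\big(\sqrt r\,\|\Sigma\|\|B\|_F+\mathbb E\|DBD\|\big).$$
Here $r$ is the effective rank of $\Sigma$, $D$ is the diagonal matrix of column lengths, and $C$ depends only on the kurtosis bound. If $B$ has zero diagonal, any $p>2$ moments suffice. Neither moment requirement can be lowered. We also bound all moments of the error. Under a mild nondegeneracy condition, matching lower bounds hold in mean square and, for circular complex samples, for every higher moment.

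## I. Introduction

Many methods in array processing, statistics and finance rely on a covariance matrix that must be learned from data. Let $x_1,\dots,x_m$ be independent copies of a centered vector $x$ in $\mathbb R^n$ or $\mathbb C^n$ with covariance $\Sigma$, and let $X=[x_1,\dots,x_m]$.

The estimator $XX^H/m$ has been studied extensively. Adamczak et al. [3] show that $O(n)$ log-concave samples suffice. Koltchinskii and Lounici [4] show that for sub-Gaussian samples the effective rank $r=\operatorname{tr}\Sigma/\|\Sigma\|$ replaces $n$. Tikhomirov [5] obtains the optimal rate under $p>4$ moments, and [6], [7] give dimension-free versions.

Less is known for correlated samples. Observing the columns of $X\Lambda$ leads to the estimator
$$\hat\Sigma=\frac1mXBX^H\tag{1}$$
with $B=\Lambda\Lambda^H$. Lagged covariances have the same form with non-Hermitian $B$. Following their Gaussian analysis [2], Zhang, Cui and Liu [1] give a deviation bound of order $(\sqrt n\|B\|_F+n\|B\|)\|\Sigma\|/m$ for arbitrary $B$ and sub-Gaussian $x$. They leave heavy-tailed samples as an open problem.

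We strengthen their theorem in three respects.

- **From sub-Gaussian tails to minimal moments.** Four marginal moments suffice for every $B$, and any $p>2$ moments suffice if $B$ has zero diagonal. The coordinates of $x$ may be dependent, and no logarithmic factor is lost.
- **From dimension to effective rank.** The bounds do not involve $n$.
- **From upper bounds to two-sided bounds.** In mean square, heavy tails act only through the matrix $DBD$ with entries $\|x_i\|B_{ij}\|x_j\|$. This term is unavoidable for every $B$ and every distribution with $r\ge2$.

Section II collects tools and earlier results. Section III states the concentration inequalities, Section IV applies them to estimation, and Section V concludes. The longer proofs are in the appendices.

We work over $\mathbb C$, which includes real samples. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_h$ is the $\ell_h$ norm. For a random scalar, vector or matrix, $\|Z\|_{L^s}=(\mathbb E\|Z\|^s)^{1/s}\in[0,\infty]$. Suprema over $u,v$ range over the Euclidean unit ball $\mathbb B$. The $\varepsilon_i$ are independent random signs, and $g,g'$ are independent standard complex Gaussian vectors, all independent of the data. The letters $C,C'$ denote absolute constants, $C_{p,K}$ depends only on $p$ and $K$, and $\lesssim$ hides a factor depending only on $p$.

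## II. Preliminaries

### A. Some definitions

Throughout, $x$ is centered, $\Sigma=\mathbb Exx^H\neq0$, and $r=\operatorname{tr}\Sigma/\|\Sigma\|\in[1,n]$.

**Definition 1 (Moment equivalence).** The vector $x$ satisfies the $L^p$–$L^2$ condition with constant $K$ if
$$\|v^Hx\|_{L^p}\le K\|v^Hx\|_{L^2}\quad\text{for all }v\in\mathbb C^n.\tag{2}$$
It is *$K$-sub-Gaussian* if (2) holds with the Orlicz norm $\psi_2$ in place of $L^p$. For real $x$, it is enough to test real $v$.

**Definition 2 (General compound Wishart matrices).** For fixed $B\in\mathbb C^{m\times m}$, we call (1) a general compound Wishart matrix, as in [1]. Write $B=B_0+B_1$, where $B_1=\operatorname{diag}(b)$ is the diagonal part. Then
$$\Delta:=m(\hat\Sigma-\mathbb E\hat\Sigma)=\Delta_0+\Delta_1,\qquad \Delta_0=XB_0X^H,\qquad\Delta_1=\sum_ib_i(x_ix_i^H-\Sigma).$$
The pair $(x,B)$ is *$(p,K)$-admissible* if (2) holds and either $p=4$, or $2<p<4$ and $B_1=0$.

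**Definition 3 (Lengths and directional moments).** Let $D=\operatorname{diag}(\|x_1\|,\dots,\|x_m\|)$, let $(X',D')$ be an independent copy of $(X,D)$, and put $Y=XB_0X'^H$. Define
$$\omega_s=\sup_v\max\big\{\|Yv\|_{L^s},\ \|v^HY\|_{L^s},\ \|\Delta_1v\|_{L^s},\ \|v^H\Delta_1\|_{L^s}\big\}.$$
The supremum is outside the expectation, so $\omega_s$ involves only one fixed direction at a time.

### B. Some useful facts

**Fact 1 (Nets, [8]).** The unit ball of $\mathbb C^k$ has a $1/2$-net with at most $25^k$ points. The supremum of a seminorm over the ball is at most twice its maximum over the net.

**Fact 2 (Gaussian estimates, [9]–[11]).**

(a) For $q\ge1$, $\|Mg\|_{L^q}\le\|M\|_F+C\sqrt q\|M\|$ and $\sqrt q\|y\|\le C\|g^Hy\|_{L^q}$.

(b) A real polynomial $W$ of degree at most two in Gaussian variables satisfies $\mathbb EW^4\le81(\mathbb EW^2)^2$.

(c) (Donsker–Varadhan.) For $\beta>0$, a vector $y$, and real-valued $F$ with $F(y+g/\sqrt\beta)$ integrable,
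$$\mathbb EF(y+g/\sqrt\beta)\le\beta\|y\|^2+\log\mathbb Ee^{F(g/\sqrt\beta)}.$$

**Fact 3 (Symmetrization and Hoffmann-Jørgensen inequality, [9, Lemma 6.3 and Proposition 6.8]).** Let $Z_i$ be independent integrable random matrices and $s\ge1$. Then $\|\sum(Z_i-\mathbb EZ_i)\|_{L^s}\le2\|\sum\varepsilon_iZ_i\|_{L^s}$. If the $Z_i$ are centered, also $\|\sum\varepsilon_iZ_i\|_{L^s}\le2\|\sum Z_i\|_{L^s}$. If $\mathbb P(\|\sum\varepsilon_iZ_i\|>t)\le(8\cdot3^s)^{-1}$, then
$$\Big\|\sum\varepsilon_iZ_i\Big\|_{L^s}\le6t+6\big\|\max_i\|Z_i\|\big\|_{L^s}.$$

**Fact 4.** Let $Z_i$ be independent centered random matrices.

(a) For $s\ge2$, the matrix obtained by stacking the $Z_i$ in a column, or in a row, has $L^s$ norm at most $2\|\sum Z_i\|_{L^s}$.

(b) For $s\ge1$, the variable $\sup_{u,v}\max_{|I|\le s}\sum_{i\in I}|v^HZ_iu|$ has $L^s$ norm at most $8\|\sum Z_i\|_{L^s}$.

Both parts follow from Fact 3. For (a), use $\|\sum Z_i^HZ_i\|\le\mathbb E_\varepsilon\|\sum\varepsilon_iZ_i\|^2$ and its analogue for the adjoints. For (b), put $z_i=v^HZ_iu$. Some sign pattern on $I$, which has probability at least $2^{-s}$, gives $|\sum_I\varepsilon_iz_i|\ge\frac12\sum_I|z_i|$. Jensen's inequality then gives $\sum_I|z_i|\le4(\mathbb E_\varepsilon\|\sum_i\varepsilon_iZ_i\|^s)^{1/s}$.

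**Fact 5 (Hoeffding and Bernstein inequalities, [8]).** Let $\zeta_i$ be independent centered scalars and $s\ge1$. Then $\|\sum a_i\zeta_i\|_{L^s}$ is at most $C\sqrt s\|a\|$ if all $\|\zeta_i\|_{\psi_2}\le1$, and at most $C(\sqrt s\|a\|+s\|a\|_\infty)$ if all $\|\zeta_i\|_{\psi_1}\le1$.

### C. Related results

The two closest results, stated for real samples, treat general $B$ with light tails and $B=I_m$ with heavy tails. Our proofs use neither.

**Proposition 1 (Theorem 1, [1]).** If $x$ is $K$-sub-Gaussian, then for every $B$ and $\delta\ge0$, with probability at least $1-2e^{-\delta}$,
$$\|\Delta\|\le CK^2\big(\sqrt{n+\delta}\,\|B\|_F+(n+\delta)\|B\|\big)\|\Sigma\|.$$

**Proposition 2 (Theorem 3.1, [7], building on [5], [6]).** If (2) holds with $p>4$, $B=I_m$ and $m\ge Cr$, then
$$\|\Delta\|_{L^2}\le C_{p,K}\Big(\sqrt{rm}\,\|\Sigma\|+\big(\mathbb E\max_i\|x_i\|^p\big)^{2/p}\Big).$$

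## III. Concentration Inequalities of Heavy-Tailed Compound Wishart Matrices

We give the upper bound first, then its converse, and finally the sub-Gaussian case.

**Theorem 1 (Upper bound).** Let $(x,B)$ be $(p,K)$-admissible. For every $s\ge1$,
$$\|\Delta\|_{L^s}\le C_{p,K}\Psi_s,\qquad\Psi_s:=\sqrt r\,\|\Sigma\|\|B\|_F+\|DBD\|_{L^s}+\omega_s.\tag{3}$$
Hence, for $\delta\ge1$, we have $\|\Delta\|\le eC_{p,K}\Psi_\delta$ with probability at least $1-e^{-\delta}$. For $s\le2$ the term $\omega_s$ may be omitted. In particular,
$$\mathbb E\|\Delta\|\le C_{p,K}\big(\sqrt r\,\|\Sigma\|\|B\|_F+\mathbb E\|DBD\|\big).\tag{4}$$

*Proof:* Deferred to Appendix A. ∎

**Theorem 2 (Lower bound).** Let $(x,B)$ be admissible and $r\ge2$. Put $\rho=\|\mathbb E\|x\|^2xx^H-\Sigma^2\|^{1/2}$ if $B_1\ne0$, and $\rho=0$ otherwise. Then
$$\sqrt r\,\|\Sigma\|\|B_0\|_F+\rho\|B_1\|_F+\|DBD\|_{L^2}\le C\|\Delta\|_{L^2}.\tag{5}$$
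If $x$ is *circular*, by which we mean that $\sqrt{-1}\,x$ has the law of $x$, then also
$$\|DBD\|_{L^s}+\omega_s\le C\|\Delta\|_{L^s}\quad\text{for every }s\ge2.\tag{6}$$

*Proof:* Deferred to Appendix B. ∎

*Remark 1 (When the bounds match).* Suppose that $r\ge2$ and, for some $\alpha\in(0,1]$,
$$\|B_0\|_F\ge\alpha\|B\|_F\quad\text{or}\quad\rho\ge\alpha\sqrt r\,\|\Sigma\|.\tag{7}$$
Then, up to factors depending only on $p,K,\alpha$,
$$\|\Delta\|_{L^2}\asymp\sqrt r\,\|\Sigma\|\|B\|_F+\|DBD\|_{L^2}.$$
For circular $x$, we have $\|\Delta\|_{L^s}\asymp\Psi_s$ uniformly in $s\ge2$. The first alternative in (7) says that the correlations are not negligible. If $\Sigma=I_n$ with $n\geq2$, then (7) holds for every $B$ with $\alpha=1/\sqrt2$: when $B_1\neq0$, taking traces gives $\rho^2\ge n-1$.

*Remark 2 (The moment requirements are sharp).* Let $2<p<4$, $n=1$ and $B=I_m$. Let $x$ be symmetric, with $|x|=\eta^{-1/p}$ with probability $\eta$ and $|x|=1$ otherwise. Then (2) holds with $K=2$, and the bracket in (4) is at most $(2+o(1))\sqrt m$ as $m\to\infty$. However, $\mathbb E|\Delta|/\sqrt m\to(2\operatorname{Var}(x^2)/\pi)^{1/2}$, which is unbounded as $\eta\to0$. So general $B$ requires $p=4$.

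For zero-diagonal $B$, the value $p=2$ is not enough. Let $x$ be uniform on $\{\pm\sqrt n\,e_j\}_{j\le n}$, let $m=2n$, and let $B=\sum_{i\le n}e_ie_{n+i}^T$. The bracket in (4) equals $2n$. The matrix $\Delta/n$ is a sum of $n$ signs placed at independent uniform positions of an $n\times n$ array. For each fixed $k$, with probability tending to one, some row receives exactly $k$ signs, in distinct columns. Thus $\mathbb E\|\Delta\|/n\to\infty$.

*Remark 3 (Related works).* The bounds for general $B$ in [12] and [13] concern Gaussian and bounded samples, and contain logarithmic factors. Inequalities for matrix U-statistics [14] and matrix chaos [15] cover more general polynomials, also with logarithmic factors. Our proof passes through a bound on $\|XA\|$. Its closest predecessor is Vershynin's [16], which needs independent entries with $4+\epsilon$ moments. Effective-rank bounds under weak dependence conditions appear in [17], [18].

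For $B=I_m$, inequality (4) includes the endpoint $p=4$ raised in [6, Remark 1]. That case is only one ingredient here. Our contribution is the treatment of arbitrary $B$ through $DBD$.

*Remark 4 (Origin of the methods).* Splitting a sum into large and small coordinates, and decoupling the large part, goes back to Bourgain [20] and is used in [3], [5], [6]. We treat the small coordinates by the variational method of [11], [21], [6]. For the large coordinates, we replace Tikhomirov's sparsification [5] by orthogonal matching pursuit [22], combined with a sample-compression union bound in the spirit of [23]. The gains of the pursuit are square-summable, so all scales can be added without a logarithmic loss.

**Theorem 3 (Sub-Gaussian case).** If $x$ is $K$-sub-Gaussian, then for every $B$ and $\delta\ge0$, with probability at least $1-e^{-\delta}$,
$$\|\Delta\|\le CK^2\big(\sqrt{r+\delta}\,\|B\|_F+(r+\delta)\|B\|\big)\|\Sigma\|.$$
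The right side with $\delta=0$ also bounds $\mathbb E\|\Delta\|$.

*Proof:* Deferred to Appendix C. ∎

*Remark 5.* Since $r\le n$, Theorem 3 contains Proposition 1 and its complex counterpart in [1]. The argument in [1] applies the Hanson–Wright inequality to $\operatorname{vec}(X)$, which requires independent coordinates after whitening. Ours does not. The case $B=I_m$ of Theorem 3 is due to [4], and [19] gives an analogue for cross-covariances.

## IV. Covariance Matrix Estimation from Correlated Heavy-Tailed Samples

### A. Theoretical guarantees

**Theorem 4.** Let $(x,B)$ be $(p,K)$-admissible. For every $s\ge1$,
$$\|\hat\Sigma-\Sigma\|_{L^s}\le\Big|\frac{\operatorname{tr}B}m-1\Big|\|\Sigma\|+C_{p,K}\frac{\Psi_s}m.$$
If $r\ge2$ and (7) holds, the reverse inequality holds for $s=2$, up to a factor depending only on $p,K,\alpha$. If $x$ is also circular, it holds for all $s\ge2$.

*Proof:* Since $\mathbb E\hat\Sigma=(\operatorname{tr}B/m)\Sigma$, the upper bound follows from Theorem 1. Jensen's inequality gives $\|\mathbb E\hat\Sigma-\Sigma\|\le\|\hat\Sigma-\Sigma\|_{L^s}$, and hence $\|\Delta\|_{L^s}/m\le2\|\hat\Sigma-\Sigma\|_{L^s}$. Remark 1 now gives the lower bound. ∎

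A fourth-moment condition on $\|x\|$ restores the Gaussian rate for all correlation patterns.

**Corollary 1.** Suppose that (2) holds with $p=4$ and that, for some $L\ge1$,
$$\big\|(\|x\|^2-L\operatorname{tr}\Sigma)_+\big\|_{L^2}\le L\sqrt r\,\|\Sigma\|.\tag{8}$$
Then, for every $B$ with $\operatorname{tr}B=m$,
$$\|\hat\Sigma-\Sigma\|_{L^2}\le C_{4,K}\,L\,\frac{\sqrt r\,\|B\|_F+r\|B\|}m\,\|\Sigma\|.$$

*Proof:* Put $\lambda^2=L\operatorname{tr}\Sigma$, $\xi_i=(\|x_i\|-\lambda)_+$ and $\Xi=\operatorname{diag}(\xi_i)$. The matrix $D$ is $\lambda I_m+\Xi$ times a diagonal contraction. Therefore
$$\|DBD\|\le\lambda^2\|B\|+\lambda\|\Xi B\|_F+\lambda\|B\Xi\|_F+\|\Xi B\Xi\|_F.$$
The $L^2$ norm of the right side is at most $\lambda^2\|B\|+(2\lambda\|\xi_1\|_{L^2}+\|\xi_1^2\|_{L^2})\|B\|_F$. Since $2\lambda\xi_1+\xi_1^2=(\|x_1\|^2-\lambda^2)_+$, condition (8) and Theorem 1 finish the proof. ∎

### B. Examples

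*Example 1 (Linear mixtures of heavy-tailed sources).* Let $x=Mz$ be real, where $z$ has independent centered coordinates with unit variance and bounded fourth moments. Expanding fourth moments gives (2) with $p=4$. It also bounds $\operatorname{Var}\|x\|^2$ by a constant times $\|\Sigma\|_F^2\le r\|\Sigma\|^2$, so (8) holds. Thus $O(r)$ samples suffice whenever $\operatorname{tr}B=m$ and $\|B\|=O(1)$. The same is true for any $x$ that satisfies (2) with $p=4$ and $\|x\|^2\le L\operatorname{tr}\Sigma$ almost surely.

*Example 2 (Hermitian Toeplitz correlation).* As in [1], let $B$ be Hermitian with $B_{ij}=w^{j-i}$ for $j\ge i$, where $0<|w|<1$. Let $m,r\ge2$, and assume (2) with $p=4$. Then (7) holds with $\alpha=|w|/\sqrt2$. Since $B_{ii}=1$ and $\|B\|\le(1+|w|)/(1-|w|)$, the norm $\|DBD\|$ is comparable to $\max_i\|x_i\|^2$. Up to factors depending on $K$ and $w$,
$$\|\hat\Sigma-\Sigma\|_{L^2}\asymp\|\Sigma\|\sqrt{\frac rm}+\frac1m\big\|\max_i\|x_i\|^2\big\|_{L^2}.$$

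*Example 3 (Lagged covariances).* Let $B=\sum_{i\le m-\ell}e_ie_{i+\ell}^T$ with $1\le\ell<m$. If $r\ge2$ and (2) holds for some $p>2$, then
$$\Big\|\sum_{i\le m-\ell}x_ix_{i+\ell}^H\Big\|_{L^2}\asymp\sqrt{r(m-\ell)}\,\|\Sigma\|+\Big\|\max_{i\le m-\ell}\|x_i\|\|x_{i+\ell}\|\Big\|_{L^2}.$$
Both sides are finite even when $\mathbb E\|x\|^4=\infty$. So replacing $\|DBD\|$ by $\|B\|\max_i\|x_i\|^2$ would lose sharpness.

## V. Conclusion and Future Work

We have obtained dimension-free, logarithm-free error bounds for correlated samples under four moments, and under $p>2$ moments when $B$ has zero diagonal. For $r\ge2$ and under (7), they determine the mean square error up to constants.

Two questions remain. When (7) fails, our bounds leave the coefficient of $\|B_1\|_F$ between $\rho$ and $\sqrt r\|\Sigma\|$. For non-circular samples, we have proved the matching lower bound only for $s=2$.

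## Appendix A. Proof of Theorem 1

The proof rests on the following lemma.

**Lemma 1.** Let $2<p\le4$ and $s\ge1$. Suppose that $x$ is centered and that, for some $\Gamma\succeq0$,
$$\|v^Hx\|_{L^p}\le\|\Gamma^{1/2}v\|\quad\text{for all }v.\tag{9}$$
Put $\sigma^2=\|\Gamma\|$ and $\kappa=\operatorname{tr}\Gamma+s\sigma^2$.

(a) If $A$ is a random matrix with $m$ rows, independent of $X$, then
$$\|XA\|_{L^s}\lesssim\sigma\big\|\|A\|_F\big\|_{L^s}+\sqrt\kappa\|A\|_{L^s}+\|DA\|_{L^s}+\sup_v\|v^HXA\|_{L^s}.$$

(b) If $p=4$, then
$$\|\Delta_1\|_{L^s}\lesssim\sigma\sqrt\kappa\|b\|+\|DB_1D\|_{L^s}+\sup_v\|v^H\Delta_1v\|_{L^s}.$$

*Proof:* Deferred to Appendix D. ∎

**1) Removing $s$ from $\kappa$.** Let $P$ project onto the leading $\min(n,\lfloor s\rfloor)$ eigenvectors of $\Sigma$, and let $Q=I_n-P$. By Fact 1, every random matrix $Z$ satisfies
$$\|PZ\|_{L^s}\le50\sup_v\|v^HZ\|_{L^s}.$$
The vector $Qx$ satisfies (9) with $\Gamma=K^2Q\Sigma Q$. Since $\|Q\Sigma Q\|\le\operatorname{tr}\Sigma/s$, its parameter $\kappa$ is at most $2K^2\operatorname{tr}\Sigma$. Passing from $x$ to $Qx$ increases neither the terms containing $D$ nor the suprema in Lemma 1.

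Now use $\|XA\|\le\|PXA\|+\|QXA\|$ and $\|\Delta_1\|\le\|P\Delta_1\|+\|\Delta_1P\|+\|Q\Delta_1Q\|$. We obtain
$$\|XA\|_{L^s}\lesssim K\|\Sigma\|^{1/2}\big\|\|A\|_F\big\|_{L^s}+K\sqrt{\operatorname{tr}\Sigma}\,\|A\|_{L^s}+\|DA\|_{L^s}+\sup_v\|v^HXA\|_{L^s},\tag{10}$$
$$\|\Delta_1\|_{L^s}\lesssim K^2\sqrt r\,\|\Sigma\|\|b\|+\|DBD\|_{L^s}+\omega_s.\tag{11}$$
In (11) we used that $DB_1D$ is the diagonal of $DBD$. For $p<4$, (11) is trivial because $\Delta_1=0$.

**2) Absorption.** Let $\bar s=\max(s,2)$. For a leading unit eigenvector $v$ of $\Sigma$,
$$\mathbb E\big[\|v^HXA\|^2\mid A\big]=\|\Sigma\|\|A\|_F^2.$$
Also $\mathbb E[DA\mid A]=(\mathbb E\|x\|)A$. Minkowski's inequality gives $\|x\|_{L^p}\le K\|x\|_{L^2}$, so Hölder's inequality gives $\sqrt{\operatorname{tr}\Sigma}\le C_{p,K}\mathbb E\|x\|$. By Jensen's inequality, (10) becomes
$$\|XA\|_{L^s}\le C_{p,K}\Big(\|DA\|_{L^s}+\sup_v\|v^HXA\|_{L^{\bar s}}\Big).\tag{12}$$

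**3) Decoupling.** For $S\subset\{1,\dots,m\}$, let $B_S$ keep the entries $B_{ij}$ with $i\in S$ and $j\notin S$, and vanish elsewhere. Averaging over all subsets gives $B_0=4\operatorname{Ave}_SB_S$.

The matrix $XB_SX^H$ has the law of $XB_SX'^H$, which is a conditional expectation of $Y$. The matrix $DB_SD'$ has the law of $DB_SD$, whose norm is at most $\|DBD\|$. Hence
$$\|\Delta_0\|_{L^s}\le4\|Y\|_{L^s},\qquad\|DB_0D'\|_{L^s}\le4\|DBD\|_{L^s}.\tag{13}$$

**4) Iteration.** Apply (12) with $A=B_0X'^H$, and then apply it to $X'$ with $A=B_0^HD$. This gives
$$\|Y\|_{L^s}\le C_{p,K}\Big(\|DB_0D'\|_{L^s}+\sup_v\|DB_0X'^Hv\|_{L^{\bar s}}+\omega_{\bar s}\Big).$$
Fact 4(a), applied conditionally on $X'$, gives $\|DB_0X'^Hv\|_{L^{\bar s}}\le2\|Yv\|_{L^{\bar s}}$. Together with (11) and (13), this proves (3) with $\omega_{\bar s}$ in place of $\omega_s$.

**5) Expectation and tail bounds.** By orthogonality,
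$$\mathbb E\|Yv\|^2=\operatorname{tr}(\Sigma)\,v^H\Sigma v\,\|B_0\|_F^2.$$
For $p=4$ and $v\in\mathbb B$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\Delta_1v\|^2\le\|b\|^2\,\mathbb E\|x\|^2|v^Hx|^2\le K^4r\|\Sigma\|^2\|b\|^2.$$
The same estimates hold for the adjoints. Thus $\omega_2\le K^2\sqrt r\|\Sigma\|\|B\|_F$, which settles $s\le2$. The tail bound is Markov's inequality. ∎

## Appendix B. Proof of Theorem 2

**1) Separating the components.** Let $\mathbb E^S$ denote conditional expectation given $(x_i)_{i\in S}$. Then
$$\operatorname{Ave}_S\mathbb E^S\Delta=\tfrac12\Delta_1+\tfrac14\Delta_0,\qquad \Delta_S:=\Delta-\mathbb E^S\Delta-\mathbb E^{S^c}\Delta=X(B_S+B_{S^c})X^H.$$
In particular $\Delta_1=4\operatorname{Ave}_S\mathbb E^S\Delta-\Delta$. Therefore
$$\|\Delta_1\|_{L^s}\le5\|\Delta\|_{L^s},\qquad\|\Delta_0\|_{L^s}\le6\|\Delta\|_{L^s},\qquad\|\Delta_S\|_{L^s}\le3\|\Delta\|_{L^s}.\tag{14}$$

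**2) Variance terms.** Let $v$ be a leading unit eigenvector of $\Sigma$. Expanding the square gives
$$\mathbb E\|\Delta_0v\|^2=r\|\Sigma\|^2\|B_0\|_F^2+\|\mathbb E(v^Hx)x\|^2\sum_{i\ne j}B_{ij}\overline{B_{ji}}.$$
Since $\|\mathbb E(v^Hx)x\|\le\|\Sigma\|$, this is at least $(r-1)\|\Sigma\|^2\|B_0\|_F^2$. Also $\sup_v\mathbb E\|\Delta_1v\|^2=\rho^2\|b\|^2$. As $r\ge2$, these facts and (14) bound the first two terms of (5).

**3) The diagonal of $DBD$.** For $s\ge2$, Fact 4(a) gives
$$\|DB_1D\|_{L^s}\le\big\|\max_i\|b_i(x_ix_i^H-\Sigma)\|\big\|_{L^s}+\|\Sigma\|\|b\|_\infty\le2\|\Delta_1\|_{L^s}+\|\Sigma\|\|b\|_\infty.$$
The last term is finite and at most $\mathbb E\|DB_1D\|/r$. Hence $\|DB_1D\|_{L^s}\le4\|\Delta_1\|_{L^s}$.

**4) The off-diagonal part.** Fix $S$, and let $\mathcal A$ be the block matrix with blocks
$$\mathcal A_{ij}=B_{ij}x_ix_j^H+B_{ji}x_jx_i^H,\qquad i\in S,\ j\notin S.$$
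Its blocks sum to $\Delta_S$. Two conditional applications of Fact 4(a), first in $i$ and then in $j$, give $\|\mathcal A\|_{L^2}\le4\|\Delta_S\|_{L^2}$.

Let $\hat x_i=x_i/\|x_i\|$, with $\hat x_i=0$ if $x_i=0$. The scalar matrix $(\hat x_i^H\mathcal A_{ij}\hat x_j)$ has norm at most $\|\mathcal A\|$. Its entries differ from $\|x_i\|B_{ij}\|x_j\|$ by at most $|B_{ji}||x_i^Hx_j|$. Since $\mathbb E|x_i^Hx_j|^2=\operatorname{tr}(\Sigma^2)\le r\|\Sigma\|^2$, bounding the difference in Frobenius norm yields
$$\|DB_SD\|_{L^2}\le12\|\Delta\|_{L^2}+\sqrt r\,\|\Sigma\|\|B_0\|_F\le C\|\Delta\|_{L^2}.$$
Averaging over $S$ completes the proof of (5).

**5) Circular samples.** Multiplying $x_i$ by $\sqrt{-1}$ for $i\in S$ shows that $X(B_S-B_{S^c})X^H$ has the same $L^s$ norm as $\Delta_S$. Thus $\|XB_SX^H\|_{L^s}\le3\|\Delta\|_{L^s}$. Averaging gives $\|Y\|_{L^s}\le12\|\Delta\|_{L^s}$, and so $\omega_s\le12\|\Delta\|_{L^s}$.

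Repeating Step 4 with blocks $B_{ij}x_ix_j^H$ produces no error term. It gives $\|DB_SD\|_{L^s}\le12\|\Delta\|_{L^s}$. Averaging over $S$ and using Step 3 proves (6). ∎

## Appendix C. Proof of Theorem 3

Take $\Gamma=CK^2\Sigma$, so that $\|\Gamma^{1/2}v\|$ bounds both the $L^4$ and $\psi_2$ norms of $v^Hx$. Rescale $x$ so that $\|\Gamma\|=1$. Let $s\ge2$, so that $\kappa=r+s$.

If a random vector $\zeta$ satisfies $\|u^H\zeta\|_{L^s}\lesssim\sqrt s\|Mu\|$ for all $u$, then taking $u=g$ and using Fact 2(a) gives
$$\|\zeta\|_{L^s}\lesssim\|M\|_F+\sqrt s\|M\|.\tag{15}$$
For a fixed vector $a$, a fixed matrix $A$ and $v\in\mathbb B$, Fact 5 and (15) yield
$$\|Xa\|_{L^s}\lesssim\sqrt\kappa\|a\|,\qquad\|v^HXA\|_{L^s}\lesssim\|A\|_F+\sqrt s\|A\|.$$
The first bound and the triangle inequality in $L^{s/2}$ give $\|\|XA\|_F\|_{L^s}\lesssim\sqrt\kappa\|A\|_F$. Since that bound holds for all $s\ge2$, Markov's inequality also shows that $\xi_i=(\|x_i\|-C\sqrt r)_+$ has $\psi_2$ norm at most $C'$.

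Let $A_i$ be the rows of $A$. Applying (15) to $(\varepsilon_i\xi_i\|A_i\|)_i$ gives
$$\|DA\|_{L^s}\le C\sqrt r\|A\|+\big\|(\xi_i\|A_i\|)_i\big\|_{L^s}\lesssim\|A\|_F+\sqrt\kappa\|A\|.$$
Lemma 1(a) now gives $\|XA\|_{L^s}\lesssim\|A\|_F+\sqrt\kappa\|A\|$. Use this conditionally on $X'$, and then for $X'$. Since $\|B_0\|\le2\|B\|$,
$$\|Y\|_{L^s}\lesssim\big\|\|X'B_0^H\|_F\big\|_{L^s}+\sqrt\kappa\|X'B_0^H\|_{L^s}\lesssim\sqrt\kappa\|B\|_F+\kappa\|B\|.$$

For the diagonal part, Fact 5 bounds both $\|v^H\Delta_1v\|_{L^s}$ and $\|\sum\varepsilon_ib_i\xi_i^2\|_{L^s}$ by $C(\sqrt s\|b\|+s\|b\|_\infty)$. Moreover,
$$\|DB_1D\|_{L^s}\lesssim r\|b\|_\infty+\big\|\max_i|b_i|\xi_i^2\big\|_{L^s}\le r\|b\|_\infty+\Big\|\sum_i\varepsilon_ib_i\xi_i^2\Big\|_{L^s}.$$
Lemma 1(b) and (13) therefore give $\|\Delta\|_{L^s}\lesssim\sqrt\kappa\|B\|_F+\kappa\|B\|$. Undo the scaling. The choice $s=2$ gives the expectation bound, and Markov's inequality with $s=\delta+2$ gives the tail bound. ∎

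## Appendix D. Proof of Lemma 1

We need three estimates: one for products, one for small coordinates and one for large coordinates.

**Lemma 2 (Products).** For fixed vectors $y_1,\dots,y_k$ and $q>0$,
$$\sup_v\prod_{i\le k}|v^Hy_i|^q\le e^kk^{-qk/2}\,\mathbb E\prod_{i\le k}|g^Hy_i|^q.$$

*Proof:* We may assume that all $y_i\ne0$. Subharmonicity of $\log|z|$ gives $\log|v^Hy_i|\le\mathbb E\log|(v+g/\sqrt k)^Hy_i|$. Apply Fact 2(c) with $\beta=k$ and $F(u)=q\sum_i\log|u^Hy_i|$. ∎

**Lemma 3 (Small coordinates).** Let $\beta,\tau\ge1$, and let $\Gamma_1,\Gamma_2\succeq0$ have norms at most $1$ and traces at most $\beta$. Let $Z_i$ be independent random matrices with
$$\sum_i\mathbb E|v^HZ_iu|^2\le\beta\|\Gamma_1^{1/2}v\|^2\|\Gamma_2^{1/2}u\|^2\quad\text{for all }u,v.$$
With probability at least $1-e^{-5\beta}$, simultaneously for all $u,v\in\mathbb B$,
$$\Big|\sum_i\varepsilon_iv^HZ_iu\Big|\le C\tau\beta+\sum_i|v^HZ_iu|\,\mathbf 1\{|v^HZ_iu|>\tau\}.$$

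*Proof:* Deferred to Appendix E. ∎

**Lemma 4 (Large coordinates).** Let $2<p\le4$ and $s\ge1$. Assume (9) with $\|\Gamma\|\le1$, and let $\beta\ge\max(\operatorname{tr}\Gamma,s)$. Let $(h,h')$ be $(1,2)$ or $(2,\infty)$, and put $\gamma=1/p+1/h'$. Let $T\subset[0,\infty)^m$ be compact and satisfy, for an absolute constant $C_0$,
$$H_k:=\sum_{|J|=k}\sup_{c\in T}\prod_{j\in J}c_j^p\le\big[C_0(1+\beta/k)^\gamma\big]^{pk}\quad\text{for all }k\ge1.\tag{16}$$
Define
$$\nu=\sup_{c\in T}\big\|(c_i\|x_i\|)_i\big\|_{h'},\qquad N(v)=\sup_{c\in T}\max_{|I|\le s}\big\|(c_iv^Hx_i)_{i\in I}\big\|_h,$$
$$\Pi=\sup_{c\in T}\sup_v\big\|\big(c_i|v^Hx_i|\,\mathbf 1\{c_i|v^Hx_i|>\tau\}\big)_i\big\|_h.$$
There are an absolute constant $\tau\ge1$ and a probability measure $\mu$ on $\mathbb B$, depending only on $p$ and the law of $x$, such that with probability at least $1-4e^{-5s}$,
$$\Pi\lesssim\beta^{1/h}+\|\nu\|_{L^s}+\Big(\int\mathbb EN(v)^s\,d\mu(v)\Big)^{1/s}.$$

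*Proof:* Deferred to Appendix F. ∎

We now prove Lemma 1. The case $\Gamma=0$ is trivial, so rescale to $\sigma=1$. In both parts, Lemmas 3 and 4 fail with total probability at most $5e^{-5s}\le(8\cdot3^s)^{-1}$. This is the level required by Fact 3.

**1) Part (a).** First let $A\neq0$ be deterministic, with rows $A_i$. Put $\beta=\kappa+\|A\|_F^2/\|A\|^2$, and rescale $A$ so that $\|A\|^2=\beta$. Then
$$\|A\|_F\le\beta=\sqrt\beta\,\|A\|\le\|A\|_F+\sqrt\kappa\|A\|.$$
Lemma 3 applies to $Z_i=x_iA_i$ with $\Gamma_1=\Gamma$ and $\Gamma_2=A^HA/\beta$.

For Lemma 4, take $h=1$ and $T=\{(|A_iu|)_i:u\in\mathbb B\}$. Lemma 2 and Fact 2(a) give
$$\sum_{|J|=k}\sup_{c\in T}\prod_{j\in J}c_j^2\le\frac{e^k}{k^k}\,\frac{\mathbb E\|Ag\|^{2k}}{k!}\le\Big[\frac{C(\beta^2+k\beta)}{k^2}\Big]^k\le C^k(1+\beta/k)^{2k}.$$
The arithmetic–geometric mean inequality gives $\prod_{j\in J}c_j^2\le(\beta/k)^k$. Hence $H_k\le C^k(1+\beta/k)^{(1+p/2)k}$, which is (16).

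Here $\nu=\|DA\|\ge\max_i\|Z_i\|$. Fact 4(b), applied to the rows $v^HZ_i$, gives $\|N(v)\|_{L^s}\le8\|v^HXA\|_{L^s}$. On the event of Lemma 3, $\|\sum\varepsilon_iZ_i\|\le C\tau\beta+\Pi$. Lemma 4 and Fact 3 therefore yield
$$\|XA\|_{L^s}\lesssim\|A\|_F+\sqrt\kappa\|A\|+\|DA\|_{L^s}+\Big(\int\mathbb E\|v^HXA\|^s\,d\mu(v)\Big)^{1/s}.$$

This inequality is homogeneous in $A$, and $\mu$ does not depend on $A$. For random $A$, raise it to the power $s$, integrate over $A$, and apply Fubini's theorem. The average over $\mu$ is then at most the supremum over $v$.

**2) Part (b).** Assume $b\ne0$. Put $\beta=\kappa$ and rescale $b$ so that $\|b\|^2=\beta$. Thus $\beta=\sqrt\kappa\|b\|$. By the Cauchy–Schwarz inequality, Lemma 3 applies to $Z_i=b_ix_ix_i^H$ with $\Gamma_1=\Gamma_2=\Gamma$. We use it with threshold $\tau^2$.

For Lemma 4, take $h=2$ and let $T$ consist of the single vector $(|b_i|^{1/2})_i$. Then $H_k\le\beta^k/k!\le(e\beta/k)^k$, which gives (16). Also $\nu^2=\|DB_1D\|=\max_i\|Z_i\|$.

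With $\zeta_i=b_i(|v^Hx_i|^2-v^H\Sigma v)$, we have
$$N(v)^2\le\sqrt s\|b\|+\max_{|I|\le s}\sum_{i\in I}|\zeta_i|.$$
So Fact 4(b) gives $\|N(v)\|_{L^s}^2\le\|N(v)^2\|_{L^s}\le\beta+8\|v^H\Delta_1v\|_{L^s}$. Likewise $\|\nu\|_{L^s}^2\le\|DB_1D\|_{L^s}$.

Every square complex matrix satisfies $\|Z\|\le2\sup_v|v^HZv|$. On the event of Lemma 3, it follows that $\|\sum\varepsilon_iZ_i\|\le2C\tau^2\beta+2\Pi^2$. Lemma 4 and Fact 3 complete the proof. ∎

## Appendix E. Proof of Lemma 3

Replacing $Z_i$ by $Z_i/\tau$ preserves the hypothesis, so let $\tau=1$. Let $\psi(t)=\max(-1,\min(t,1))$.

**1) Smoothing.** Let $W$ be as in Fact 2(b). The Paley–Zygmund inequality gives $\mathbb P(W^2\ge\mathbb EW^2/2)\ge1/324$. Since $|t-\psi(t)|\le t^2$ and $|\psi|\le1$,
$$|\psi(\mathbb EW)-\mathbb E\psi(W)|\le2\min(1,\mathbb EW^2)\le C\,\mathbb E\psi(W)^2.\tag{17}$$

**2) Change of measure.** Put $w_i(u,v)=\operatorname{Re}(v^HZ_iu)$. With $C$ from (17), define
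$$F(u,v)=\sum_i\big[\varepsilon_i\psi(w_i)+C\psi(w_i)^2-C'\,\mathbb Ew_i^2\big].$$
For a suitable $C'$ and fixed $u,v$,
$$\mathbb Ee^{\varepsilon_i\psi(w_i)+C\psi(w_i)^2}\le\mathbb Ee^{(C+1/2)\psi(w_i)^2}\le1+C'\,\mathbb Ew_i^2.$$
Hence $\mathbb Ee^{F(u,v)}\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-5\beta}$,
$$\mathbb E_{g,g'}e^{F(g/\sqrt\beta,\,g'/\sqrt\beta)}\le e^{5\beta}.$$

Work on this event. For $u,v\in\mathbb B$, put $\tilde u=u+g/\sqrt\beta$ and $\tilde v=v+g'/\sqrt\beta$. Fact 2(c) gives $\mathbb E_{g,g'}F(\tilde u,\tilde v)\le7\beta$. The hypothesis gives $\mathbb E_{g,g'}\sum_i\mathbb E_{Z_i}w_i(\tilde u,\tilde v)^2\le4\beta$.

Apply (17), conditionally on the data, to $W=w_i(\tilde u,\tilde v)$, whose Gaussian mean is $w_i(u,v)$. We obtain
$$\sum_i\varepsilon_i\psi(w_i(u,v))\le(7+4C')\beta.$$
Finally, $|w_i-\psi(w_i)|\le|v^HZ_iu|\,\mathbf 1\{|v^HZ_iu|>1\}$. This bounds the real part of $\sum\varepsilon_iv^HZ_iu$. Multiplying $u$ by a phase bounds its modulus. ∎

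## Appendix F. Proof of Lemma 4

We may assume that $x$ is not almost surely zero. Set
$$\eta=\tfrac14\big(\tfrac12-\tfrac1p\big),\qquad\theta=\tfrac{p\eta}5,\qquad\phi(t)=t\log(1+\beta/t),\quad\phi(0)=0.$$
Then $0<\theta<1$, the function $\phi$ is increasing, and $\gamma+2\eta=1/h-2\eta$. Let $k_0$ be the largest integer $k\ge0$ with $k+\theta\phi(k)\le s$. Write $V_J=\operatorname{span}\{x_j:j\in J\}$.

**1) Counting active sets.** Put $\pi_J=\sup_v\prod_{j\in J}|v^Hx_j|^p$, and let $G_k=\mathbb E\pi_J>0$ for $|J|=k$. Lemma 2, independence, (9) and Fact 2(a) give
$$G_k\le e^kk^{-pk/2}\,\mathbb E\|\Gamma^{1/2}g\|^{pk}\le C^{pk}(1+\beta/k)^{pk/2}.$$
The compression of $\Gamma$ to a fixed subspace $V$ with $\dim V\le k$ has trace at most $k$. The same computation for the projections of the $x_j$ onto $V$ gives
$$\mathbb E\sup_{v\in\mathbb B\cap V}\prod_{j\le k}|v^Hx_j|^p\le C^{pk}.\tag{18}$$

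Call $J$ *active* if
$$\pi_J\,\sup_{c\in T}\prod_{j\in J}c_j^p\ge\tau^{p|J|}.$$
The empty set is active, and activity depends only on $(x_j)_{j\in J}$. By Markov's inequality, the expected number of active $k$-sets is at most $a_k:=\tau^{-pk}H_kG_k$. Since $(\gamma+1/2)p\le5$, we can fix $\tau$ so that
$$a_k\le(2e)^{-5k}e^{5\phi(k)},\quad\text{and hence}\quad1+\sum_{1\le k\le t}a_k\le2e^{5\phi(t)}\quad(t\ge0).\tag{19}$$
In particular, an active set of size $\lceil\beta\rceil$ exists with probability at most $e^{-5s}$.

**2) Directions spanned by small active sets.** Let $\lambda_k=C_1(1+\beta/k)^{\gamma+2\eta}$. Let $\mathcal E_k$ be the event that there exist an active $J$ with $|J|\le\theta k$, a $k$-set $J'$ disjoint from $J$, a weight $c\in T$ and $u\in\mathbb B\cap V_J$ such that
$$c_i|u^Hx_i|\ge\lambda_k\quad\text{for all }i\in J'.$$
For fixed $J$ and $J'$, condition on $(x_j)_{j\in J}$ and apply Markov's inequality with (18). Summing over $J'$ and then over $J$ gives
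$$\mathbb P(\mathcal E_k)\le2e^{5\phi(\theta k)}\lambda_k^{-pk}H_kC^{pk}\le2e^{5\phi(\theta k)}(CC_0/C_1)^{pk}e^{-10\theta\phi(k)}.$$
We have $\phi(\theta k)\le\theta\phi(k)+\theta k\log(1/\theta)\le\theta\phi(k)+k$. Thus a large constant $C_1$ ensures
$$\mathbb P(\mathcal E_k)\le2^{-k}e^{-5(k+\theta\phi(k))}.$$
By the definition of $k_0$, it follows that $\sum_{k>k_0}\mathbb P(\mathcal E_k)\le e^{-5s}$.

In Steps 3 and 4, assume that no $\mathcal E_k$ with $k>k_0$ occurs and that no set of size $\lceil\beta\rceil$ is active. Fix any $c\in T$ and $v\in\mathbb B$. Put $z_i=c_i|v^Hx_i|$ and $I=\{i:z_i>\tau\}$, which we may assume nonempty. Every subset of $I$ is active, so $|I|<\beta$.

Let $(z_k^*)$ and $(f_k)$ be the nonincreasing rearrangements of $(z_i)_{i\in I}$ and $(c_i\|x_i\|)_{i\in I}$, padded with zeros. We must bound $\|z^*\|_h$, and we know that $\|f\|_{h'}\le\nu$.

**3) Greedy approximation.** Start with $J_0=\emptyset$. Given $J_l\subset I$, let $v_l$ be the orthogonal projection of $v$ onto $V_{J_l}$, and put
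$$\chi_l=\max_{i\in I}\frac{|(v-v_l)^Hx_i|}{\|x_i\|}.$$
Obtain $J_{l+1}$ by adjoining a maximizing index $i$. Subtracting from $v-v_l$ its component along $x_i$ shows that $\|v-v_{l+1}\|^2\le\|v-v_l\|^2-\chi_l^2$. Hence $\sum_l\chi_l^2\le1$.

Let $k>k_0$ and $l=\lfloor\theta k\rfloor$. For all $i\in I$,
$$z_i\le c_i|v_l^Hx_i|+\chi_l\,c_i\|x_i\|.$$
The set $J_l$ is active and has at most $\theta k\le k$ elements. Since $\mathcal E_k$ fails, fewer than $k$ indices outside $J_l$ satisfy $c_i|v_l^Hx_i|\ge\lambda_k$. Fewer than $k$ indices in $I$ satisfy $c_i\|x_i\|>f_k$. Therefore
$$z^*_{3k}\le\lambda_k+\chi_{\lfloor\theta k\rfloor}f_k.$$

Each integer occurs as $\lfloor\theta k\rfloor$ at most $1+1/\theta$ times, so $\sum_k\chi_{\lfloor\theta k\rfloor}^2\lesssim1$. Also
$$\sum_{k\le\beta}\lambda_k^h\lesssim\sum_{k\le\beta}(\beta/k)^{1-2\eta h}\lesssim\beta.$$
Grouping the entries in threes and using Hölder's inequality with $1/h=1/2+1/h'$, we get
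$$\big\|(z_j^*)_{j\ge3k_0+3}\big\|_h\le3\big\|(z^*_{3k})_{k_0<k\le\beta}\big\|_h\lesssim\beta^{1/h}+\nu.\tag{20}$$

**4) The largest entries.** Define $N_J$ like $N$, but using only indices outside $J$. Let
$$R=\max_{J\text{ active},\ 1\le|J|\le k_0}\ \sup_{u\in\mathbb B\cap V_J}N_J(u),$$
with $R=0$ if there is no such $J$. Let $I_0\subset I$ index the $\min(k_0,|I|)$ largest $z_i$, and put
$$M=\sup_u\big\|(c_iu^Hx_i)_{i\in I_0}\big\|_h.$$

By duality, $M$ is the maximum of $\|\sum_{i\in I_0}\xi_ic_ix_i\|$ over $\xi$ in the unit ball of the dual of $\ell_h$. For a maximizer $\xi$, write $y_i=\xi_ic_ix_i$ and $y_J=\sum_{i\in J}y_i$. Then $\sum_i\|y_i\|^2\le\nu^2$, and $\|y_J\|\le M$ for every $J\subset I_0$. Each such $J$ is active, and $|I_0|\le k_0\le s$. Consequently
$$M^2=\sum_{i\in I_0}\|y_i\|^2+4\operatorname{Ave}_{J\subset I_0}\,y_J^Hy_{I_0\setminus J}\le\nu^2+4MR.$$
Thus $M\le\nu+4R$.

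Each $z_i$ is at most $\nu$, so the first $3k_0+2$ entries of $z^*$ have $\ell_h$ norm at most $3M+2\nu$. Combining this with (20), and taking the supremum over $c$ and $v$, gives
$$\Pi\lesssim\beta^{1/h}+\nu+R.\tag{21}$$

**5) Moments of $R$.** For $|J|=k$, the Gram–Schmidt procedure gives a partial isometry of $\mathbb C^k$ onto $V_J$, measurably in $(x_j)_{j\in J}$. It maps a fixed net from Fact 1 to a $1/2$-net $\mathcal N_J$ of $\mathbb B\cap V_J$. List this net as $25^k$ points, allowing repetitions. Define probability measures on $\mathbb B$ by
$$\int f\,d\mu_k=\frac1{25^kG_k}\,\mathbb E\Big[\pi_J\sum_{u\in\mathcal N_J}f(u)\Big],\qquad\mu=\sum_{k\ge1}2^{-k}\mu_k,$$
extending the i.i.d. sequence beyond $m$ when necessary. These measures depend only on $p$ and the law of $x$. In particular, they do not depend on $J$ or $T$.

The seminorm $N_J$ is independent of $(x_j)_{j\in J}$, and $N_J\le N$. The indicator that a $k$-set $J$ is active is at most $\tau^{-pk}\pi_J\sup_{c\in T}\prod_{j\in J}c_j^p$. Fact 1 and (19) therefore give
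$$\mathbb ER^s\le2^s\sum_{k=1}^{k_0}25^ka_k\int\mathbb EN(u)^s\,d\mu_k(u)\le2^{s+1}50^{k_0}e^{5\phi(k_0)}\int\mathbb EN(u)^s\,d\mu(u).$$
Since $k_0\le s$ and $\phi(k_0)\le s/\theta$,
$$\|R\|_{L^s}\lesssim\Big(\int\mathbb EN(u)^s\,d\mu(u)\Big)^{1/s}.$$

Each of $\nu$ and $R$ exceeds $e^5$ times its $L^s$ norm with probability at most $e^{-5s}$. Together with the two exceptional events from Steps 1 and 2, the total failure probability is at most $4e^{-5s}$. The lemma follows from (21). ∎
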